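# The Size of Complete Summary Information for Condition-Free Hierarchical Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

De Silva, Sardina and Padgham summarise a hierarchical plan with variables by its "must" and "mentioned" literals. Their summaries are sound but incomplete. This paper determines how large a complete summary has to be, in any representation, for *condition-free* libraries: those with no conditions, constants, function symbols or local variables. We fix a set of belief predicates of largest arity $r\ge1$, and consider a goal with $n$ parameters that mentions at most $m$ literals. For $m\ge rn$, a complete summary needs $\Theta((r+1)^n/\sqrt n)$ bits in the worst case. If the goal's callers repeat at most a fixed number $d$ of arguments, and $n\le m\le n^r$, it needs
$$\Theta\big(n^{r+d}\max\{n^k,(m/n)^{1+1/k}\}\big)\ \text{bits},\qquad k=\lfloor\log_n m\rfloor .$$
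Both bounds are unconditional, and much shorter sound summaries miss almost all of a family of must literals. We conclude with a complete polynomial-time algorithm for condition-free libraries with bounded repetition, and show that without this bound it is PSPACE-complete to recognise the libraries on which the original algorithm is complete.

## 1 INTRODUCTION

This paper asks how much must be recorded about an abstract step of a hierarchical plan if none of the effects that it guarantees is to be lost. Summaries let Belief-Desire-Intention (BDI) agents and Hierarchical Task Network (HTN) planners reason about a step without decomposing it. They were first developed for propositional hierarchies [6, 15]. De Silva, Sardina and Padgham [7] extended them to first-order variables. Their algorithm, Summ, propagates two sets up the hierarchy: the *must literals*, which hold after every successful execution, and the *mentioned literals*, which occur somewhere below the step. They attribute its incompleteness to the fact that it does not reason about preconditions, and they leave open a characterisation of the domains on which it is complete.

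The strongest related result concerns ground models. Olz, Biundo and Bercher [11] show that, once preconditions are ignored, the guaranteed effects of a totally ordered compound task can be inferred exactly in polynomial time; see also [12]. One might hope that the same holds with variables, perhaps after adding a few more sets of literals to each summary. We show that it does not. Variables alone, with no preconditions to reason about, force complete summaries to be exponentially larger than those of [7].

The cause is *aliasing*: two parameters may denote the same object. In program analysis, Myers [10] showed that aliasing makes must-summaries intractable, and computed them by tabulating aliasing patterns. Muth and Debray [9] proved PSPACE-hardness for a broad class of flow-sensitive analyses. Our tables and our PSPACE reduction follow these ideas. Those works bound running time, however, and their lower bounds rest on complexity assumptions. We know of no earlier matching bounds on the size of a complete summary with variables.

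Our contributions, all stated for condition-free libraries over a fixed set of predicates, are as follows. First, we determine the size of a complete summary up to a constant factor when callers are unrestricted (Theorem 1). Second, we do the same when callers repeat a bounded number of arguments (Theorem 2). The size is then polynomial, and its exponent alternately stays flat and rises as the goal mentions more literals. Third, we show that these lower bounds also limit incomplete summaries (Theorem 3). Finally, we give a complete algorithm for bounded repetition (Theorem 4), and show that the characterisation sought in [7] cannot be testable in polynomial time unless P = PSPACE (Theorem 5).

## 2 THE HIERARCHICAL FRAMEWORK

We use a fragment of the CANPlan language [13] adopted in [7]. A *belief base* is a finite set of ground atoms over an infinite supply of constants. A *plan-library* $\Pi$ is a finite set of rules $e(\mathbf x):\psi\leftarrow P$. Here $e$ is an *event-goal*, $\mathbf x$ is a vector of distinct variables called its *parameters*, $\psi$ is a context condition, and $P$ is a *plan-body*.

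Our plan-bodies are sequences of *belief operations* $+b$ and $-b$, which add and delete the atom $b$, and *calls* $!e(\mathbf t)$. As in [7], the arguments $\mathbf t$ need not be distinct. A call is executed by choosing a rule for $e$ whose condition holds and executing its instantiated body.

**Definition 1 (Must Literal [7]).** A literal $l$ whose variables occur in a program $P$ is a *must literal* of $P$ if, for every ground instance $P\theta$, the literal $l\theta$ holds after every successful execution of $P\theta$ from every belief base.

## 3 ASSUMPTIONS

To isolate the cost of variables, we remove everything else.

**Definition 2 (Condition-Free Library).** A library is *condition-free* if it is non-recursive, every event-goal has a rule, every context condition is *true*, and every term in a rule is a parameter of its head.

From now on all libraries are condition-free, and we write rules as $e(\mathbf x)\leftarrow P$. They satisfy the ranking and coherence assumptions of [7], so our lower bounds hold for the full language of that paper. Our upper bounds are for the fragment only.

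An *unfolding* of $P$ is a sequence of belief operations obtained by repeatedly replacing calls with instantiated bodies. Since nothing can fail, the successful executions of $P\theta$ from any belief base are exactly the runs of its unfoldings. An event-goal *mentions* $b$ if $+b$ occurs in one of its unfoldings, and $\neg b$ if $-b$ does. We count these literals over the goal's own parameters.

We fix a finite set $\Sigma$ of belief predicates, of largest arity $r\ge1$. Event-goals may have any arity. Asymptotic bounds are for $n\to\infty$, with constants that depend only on $\Sigma$ and on the number $d$ introduced below.

Bounding $r$ is necessary even for Summ. Let $e_0,\dots,e_r$ have parameters $x_1,y_1,\dots,x_r,y_r$, and let $e_0\leftarrow +p(x_1,\dots,x_r)$. Let the only body of $e_i$ call $e_{i-1}$ twice, first with its parameters unchanged and then with $x_i$ and $y_i$ exchanged. This library has $O(r^2)$ symbols, but Summ returns $2^r$ must literals for $e_r$. The polynomial time bound in [7, Theorem 2] therefore fails when arities are unbounded.

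## 4 COMPLETE SUMMARY INFORMATION

A summary stands in for a goal's rules when we reason about programs that use the goal.

**Definition 3 (Caller).** A *caller* of an event-goal $e$ of $\Pi$ is a plan-body $Q$ over variables, together with condition-free rules for any new event-goals it needs, that calls no event-goal of $\Pi$ except $e$. The *repetition* of a call is its number of arguments minus its number of distinct arguments. The repetition of a chain of nested calls is the sum of their repetitions. The repetition of a caller is the largest repetition of a chain leading from $Q$ to $e$.

**Definition 4 (Summary Scheme).** A *summary scheme* assigns a bit string to each pair $(\Pi,e)$, and has a *decoder* that accepts or rejects given this string, a caller $Q$ and a literal $l$. It is *sound* for a class of callers if it accepts only when $l$ is a must literal of $Q$. It is *complete* for the class if it accepts exactly then.

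Neither map has to be efficient. Let $S_d(n,m)$ be the least $\beta$ such that some scheme, complete for callers of repetition at most $d$, uses at most $\beta$ bits on every event-goal with $n$ parameters and at most $m$ mentioned literals. We write $S_\infty(n,m)$ when callers are unrestricted. For comparison, the two sets of [7] contain at most $m$ literals each and fit in $O(n^r)$ bits.

Our own summaries follow one ground atom at a time, and record which variables are bound to its constants.

**Definition 5 (View).** A *view* $V$ over a set $X$ of variables consists of a predicate $p$ of arity $a$, a surjection $\pi:\{1,\dots,a\}\to\{1,\dots,c\}$, and disjoint, possibly empty, sets $V_1,\dots,V_c\subseteq X$. It *sees* the atom $p(x_1,\dots,x_a)$ if $x_i\in V_{\pi(i)}$ for all $i$. With $a_j=|\pi^{-1}(j)|$, its *excess* is $\sum_j\max\{0,|V_j|-a_j-1\}$.

The sets of a view of excess at most $d$ contain at most $a+c+d\le 2r+d$ variables. There are thus $O(n^{2r+d})$ such views over $n$ variables.

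**Definition 6 (Outcome).** The *outcome* of an unfolding under $V$ is the sign of its last operation on an atom seen by $V$, or $0$ if there is none. We write $\mathrm{Out}(P,V)\subseteq\{+,-,0\}$ for the set of outcomes of the unfoldings of $P$.

Outcomes can be propagated up a hierarchy by four rules, each immediate from the definition.

1. $\mathrm{Out}(\pm b,V)$ is $\{\pm\}$ if $V$ sees $b$, and $\{0\}$ otherwise.
2. $\mathrm{Out}(P_1;P_2,V)$ is $\mathrm{Out}(P_2,V)$, with $0$, if present, replaced by the elements of $\mathrm{Out}(P_1,V)$.
3. $\mathrm{Out}(e,V)$ is the union of $\mathrm{Out}(P,V)$ over the bodies $P$ of $e$.
4. If $e$ has parameters $\mathbf x$, then $\mathrm{Out}(!e(\mathbf t),V)=\mathrm{Out}(e,V')$, where $V'$ has the same $p$ and $\pi$, and $V'_j=\{x_i\mid t_i\in V_j\}$.

In rule 4, the excess of $V'$ is at most that of $V$ plus the repetition of the call. Moreover, Lemma 1 in the Appendix shows that the must literals of a program are determined by its outcomes under views of excess $0$. Together these facts give the following.

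> (∗) The values $\mathrm{Out}(e,V)$, for all views $V$ of excess at most $d$ over the parameters of $e$, form a summary that is complete for callers of repetition at most $d$. This includes $d=\infty$.

## 5 BOUNDING THE SIZE OF SUMMARIES

### 5.1 An illustrative example

Suppose that $e(x,y,z)$ informs any two of three people, where $p$ means "informed". Its bodies are
$$+p(x);+p(y)\qquad\quad +p(x);+p(z)\qquad\quad +p(y);+p(z).$$
A second library also has the body $+p(z)$. In both libraries, $e$ has no must literals and mentions $p(x)$, $p(y)$ and $p(z)$. Now consider the caller
$$+p(x)\,;\ -p(y)\,;\ !e(x,y,z).$$
With the first library, $p(x)$ is a must literal. If $x\ne y$ it is never deleted, and if $x=y$ every body restores it. With the second library it is not, as the case $x=y\neq z$ shows. The caller $!e(x,x,z)$ also separates the libraries. So even *exact* sets of must and mentioned literals are insufficient.

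Each of these callers asks whether every body of $e$ adds an atom from the set $\{p(x),p(y)\}$. Our lower bounds find many such questions whose answers are independent.

**Definition 7 (Probe Family).** Let $A$ be a set of atoms over the parameters of $e$. A *probe family* of size $N\ge2$ consists of callers $Q_j$, literals $l_j$ and sets $T_j\subseteq A$, for $1\le j\le N$, such that:

- the sets $T_j$ are pairwise incomparable, and each has at least two elements;
- whenever every body of $e$ consists of additions of atoms from $A$, the literal $l_j$ is a must literal of $Q_j$ if and only if every body adds an atom of $T_j$.

By Lemma 2, a probe family of size $N$ forces any scheme that is complete for its callers to use $N$ bits on some goal with $|A|$ mentioned literals.

### 5.2 Unrestricted callers

**Theorem 1.** *For $m\ge rn$, we have $S_\infty(n,m)=\Theta\big((r+1)^n/\sqrt n\big)$. The lower bound holds for callers consisting of a single call.*

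**Proof.** *Lower bound.* Let $p$ have arity $r$. Divide the parameters into $z_1,\dots,z_r$ and a set $Y$ of $n-r$ others. Let $b=p(z_1,\dots,z_r)$, and let $b_{y,i}$ be $b$ with $z_i$ replaced by $y\in Y$. Let $A$ consist of these $r(n-r)$ atoms $b_{y,i}$.

Fix $w\ge2$, and take any map $\alpha:Y\to\{0,\dots,r\}$ with exactly $w$ nonzero values. Let $Q_\alpha$ call $e$ with $z_{\alpha(y)}$ in place of each $y$ with $\alpha(y)\neq0$, and with the other parameters unchanged. Put $l_\alpha=b$ and $T_\alpha=\{b_{y,\alpha(y)}\mid\alpha(y)\ne0\}$. These sets are distinct and have size $w$, so they are incomparable.

The call turns an atom of $A$ into $b$ exactly when that atom is in $T_\alpha$. If every body adds such an atom, then $b$ is a must literal. Otherwise, bind the variables of $Q_\alpha$ to distinct constants, start from the empty belief base, and choose a body that adds none. The instance of $b$ is then false at the end.

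We thus have a probe family of size $\binom{n-r}{w}r^w$. Taking $w$ to be the mode of the binomial distribution with parameters $n-r$ and $r/(r+1)$ makes this $\Theta((r+1)^n/\sqrt n)$. Lemma 2 applies.

*Upper bound.* By (∗) it suffices to encode $\mathrm{Out}(e,V)$ for all views. Nullary predicates cost $O(1)$ bits. Otherwise fix $p$, $\pi$, an outcome $o$, and the sets $V_2,\dots,V_c$. Let $Z$ be the set of remaining parameters, let $s=|Z|$, and put
$$\mathcal F=\{V_1\subseteq Z\mid o\in\mathrm{Out}(e,V)\}.$$
Suppose that an unfolding witnesses $V_1\in\mathcal F$. Removing a variable $x$ from $V_1$ only hides atoms. It therefore preserves the outcome, unless $x$ occurs in the last operation seen. So each $V_1\in\mathcal F$ has at most $r$ elements $x$ with $V_1\setminus\{x\}\notin\mathcal F$.

We use a theorem of Alekseev [1]. For fixed $\kappa$, consider the families of subsets of an $s$-element set that contain a set whenever they contain $\kappa$ of its one-element extensions. The binary logarithm of their number is $(1+o(1))\binom{s}{\lfloor s/2\rfloor}$. The family $\{Z\setminus W\mid W\subseteq Z,\ W\notin\mathcal F\}$ has this property with $\kappa=r+1$. Hence $\mathcal F$ can be specified in $O(2^s/\sqrt{s+1})$ bits.

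Summing over $V_2,\dots,V_c$, the cost is at most a constant times
$$\sum_{s=0}^n\binom ns(c-1)^{n-s}\frac{2^s}{\sqrt{s+1}}=(c+1)^n\,\mathbb E\big[(K+1)^{-1/2}\big],$$
where $K$ is binomial with parameters $n$ and $2/(c+1)$. We have $\mathbb E[1/(K+1)]\le(c+1)/(2n+2)$, so Jensen's inequality bounds the sum by $O((c+1)^n/\sqrt n)$. Finally, $c\le r$, and there are $O(1)$ choices of $p$, $\pi$ and $o$. □

In [7], summaries are turned into abstract operators for a classical planner. The probes above have the same answers when their variables are replaced by distinct constants. The lower bound therefore applies to any abstract operator that specifies all guaranteed effects of each of its ground instances, whether by conditional effects or by other means.

### 5.3 Callers with bounded repetition

The callers just used repeat many arguments, whereas the Mars rover hierarchy of [7] repeats none. The next result covers such hierarchies.

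**Theorem 2.** *Fix $d\ge0$. For $n\le m\le n^r$ and $k=\lfloor\log_n m\rfloor$,*
$$S_d(n,m)=\Theta\big(n^{r+d}\max\{n^k,\ (m/n)^{1+1/k}\}\big).$$
*For $m\ge n^r$, we have $S_d(n,m)=\Theta(n^{2r+d})$. The lower bounds hold for callers with three steps.*

Each permitted repetition thus costs a factor of $n$. As $\log_n m$ grows from $k$ to $k+1/(k+1)$, the order of the size does not change. It then gains a whole factor of $n$ by the time $\log_n m$ reaches $k+1$. For binary predicates, $d=0$ and $n\le m\le n^2$, the size is $\Theta(\max\{n^3,m^2\})$.

**Proof.** Let $n\le m\le n^r$. Put $g_1=n$ and
$$g_c=\min\{n^c,(m/n)^{c/(c-1)}\}\qquad(2\le c\le r).$$
Then $g_c=n^c$ for $c\le k$. For $c>k$ we have $g_c=(m/n)^{c/(c-1)}$, which is largest at $c=k+1$. If $k=r$, then $m=n^r$ and $(m/n)^{1+1/k}\le n^k$. In all cases, therefore,
$$\max_c g_c=\max\{n^k,(m/n)^{1+1/k}\}.$$

*Upper bound.* Let $M$ be the set of atoms in the literals mentioned by $e$. Call a view *tight* if its sets are nonempty and each variable in them occurs in an atom of $M$ that the view sees. We store $M$ in $O(n^r)$ bits, followed by three bits giving $\mathrm{Out}(e,V)$ for each tight view of excess at most $d$, in a canonical order. By Lemma 3, there are $O(n^{r+d}\max_c g_c)$ such views.

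This determines $\mathrm{Out}(e,V)$ for every view of excess at most $d$. If $V$ sees no atom of $M$, the value is $\{0\}$. Otherwise, remove from $V$ all variables that occur in no seen atom of $M$. The result is tight, has no greater excess, and sees the same atoms of $M$, so it has the same outcomes. Now apply (∗).

*Lower bound.* We first turn views into probes. Let $p$ have arity $r$, and let $V$ be a view for $p$ with
$$|V_1|=a_1+1+d,\qquad |V_j|=a_j+1\quad(j\ge2).$$
Choose $D\subseteq V_1$ with $|D|=d$. Define atoms $b$ and $b'$ as follows. For each $j$, list $V_j\setminus D$ as $v_0,\dots,v_{a_j}$. Fill the positions $\pi^{-1}(j)$ with $v_0,\dots,v_{a_j-1}$ in $b$, and with $v_1,\dots,v_{a_j}$ in $b'$. Then $b\theta=b'\theta$ exactly when $\theta$ is constant on each $V_j\setminus D$.

Obtain $\mathbf t$ from the parameters of $e$ by replacing all variables of $D$ with one variable of $V_1\setminus D$. The caller
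$$Q_V\;=\;+b\,;\ -b'\,;\ !e(\mathbf t)$$
has repetition $d$.

Suppose that the bodies of $e$ only add atoms. We claim that $b$ is a must literal of $Q_V$ if and only if every body adds an atom seen by $V$. If $b\theta\ne b'\theta$, then $b\theta$ is never deleted. If $b\theta=b'\theta$, then the call instantiates every seen atom to $b\theta$. This proves one direction. For the other, let $\theta$ be constant on each $V_j\setminus D$ and make no further identifications. Then $b\theta$ is deleted, and only a seen atom can restore it.

It remains to find, for each $c\le r$, a set $A$ of at most $m$ atoms and $\Omega(n^{r+d}g_c)$ views of this form that see distinct subsets of $A$, all of the same size and with at least two elements. These give a probe family, and Lemma 2 applies.

*Case $c=1$.* Let $A$ consist of the $n$ atoms $p(x,\dots,x)$. Each of the $\binom n{r+d+1}$ choices of $V_1$ sees a different subset of size $r+d+1$.

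*Case $c\ge2$.* Fix a surjection $\pi$ onto $\{1,\dots,c\}$, and put
$$q=\lfloor n/(2c)\rfloor,\qquad h=\min\{q,\lfloor(m/n)^{1/(c-1)}\rfloor\}.$$
Choose disjoint sets of parameters $U_1,\dots,U_c$ of size $h$, and $W_1,\dots,W_c$ of size $q$. Let $A$ consist of the atoms $p(v_{\pi(1)},\dots,v_{\pi(r)})$ such that $v_j\in W_j$ for exactly one $j$, and $v_i\in U_i$ for all $i\ne j$. Then $|A|=cqh^{c-1}\le m$.

Take all views with $V_j=\{z_j\}\cup Y_j$, where $z_j\in U_j$, $Y_j\subseteq W_j$, $|Y_1|=a_1+d$, and $|Y_j|=a_j$ for $j\ge2$. Each sees exactly $r+d\ge2$ atoms of $A$, one for each element of $\bigcup_jY_j$. These atoms determine the sets $Y_j$. They also determine each $z_j$, which occurs in the atoms arising from $Y_i$ for any $i\ne j$. The number of views is $\Theta(h^cn^{r+d})=\Theta(n^{r+d}g_c)$, as required.

Finally, let $m\ge n^r$. The lower bound follows from the case $m=n^r$, and the upper bound from (∗), since there are $O(n^{2r+d})$ views. □

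### 5.4 Sound but incomplete summaries

One might settle for a short summary that recognises most must literals. In the worst case this is not possible either.

**Theorem 3.** *In the setting of Theorem 1 or Theorem 2, let $S$ be the stated bound. There are $N=\Omega(S)$ caller–literal pairs and a family of libraries for $e$, within the given parameters, such that:*

1. *in all the libraries, $e$ has precondition true, no must literals, and the same mentioned literals;*
2. *for every sound scheme that uses at most $\beta$ bits on the family, there is a library in it for which at least $N/2$ of the literals are must literals of their callers, while the decoder accepts at most $\beta+1$ of the pairs.*

**Proof.** Apply Lemma 2 to the probe families constructed above. □

A sound scheme with $o(S)$ bits thus recognises a vanishing fraction of these must literals on some library.

## 6 AN APPLICATION TO EXTRACTING MUST LITERALS

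We now turn from size to time. With bounded repetition, views give a complete replacement for the must literals of Summ.

**Theorem 4.** *Fix $\Sigma$ and $d$. For condition-free libraries in which every chain of calls has repetition at most $d$, all must literals of all event-goals can be computed in polynomial time.*

**Proof.** Let $d(e)\le d$ be the largest repetition of a chain ending in a call to $e$, or $0$ if there is none. Working bottom up, use rules 1–4 to tabulate $\mathrm{Out}(e,V)$ for all views of excess at most $d(e)$. A goal with $n$ parameters has $O(n^{2r+d})$ entries. If a body of $e$ contains a call to $e'$ of repetition $\rho$, then $d(e')\ge d(e)+\rho$, so every entry needed by rule 4 is available. Lemma 1 then decides each of the $O(n^r)$ candidate literals. □

The libraries in Section 5 have up to one rule per probe, so those behind Theorem 1 are exponentially large. The next result shows that unbounded repetition is also an obstacle for small libraries. Part 3 uses the standard non-compilability argument [3].

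**Theorem 5.** *For condition-free libraries with one unary belief predicate and no deletions:*

1. *deciding whether a literal is a must literal of an event-goal is PSPACE-complete;*
2. *deciding whether Summ finds all must literals of all event-goals of a library is PSPACE-complete;*
3. *unless PSPACE ⊆ P/poly, no scheme that is complete for unrestricted callers has both summaries of size polynomial in the library and a polynomial-time decoder.*

**Proof.** Rules 1–4 can be evaluated depth first in polynomial space. With Lemma 1, this gives membership in parts 1 and 2.

For hardness, we use the PSPACE-complete problem of deciding a formula $\Phi=\exists z_1\forall z_2\exists z_3\cdots\varphi$, where $\varphi$ is in 3-CNF over $z_1,\dots,z_v$ [14]. Let $C_1,\dots,C_K$ be *all* three-literal clauses over these variables. We build a library $\Pi_v$ that depends only on $v$ and has size polynomial in $v$.

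The goal $cl(u_1,u_2,u_3,u_4)$ has the four bodies $+p(u_i)$. For $0\le i\le v$, there is a goal
$$f_i(w_0,w_1,s_1,\dots,s_K,x_1,y_1,\dots,x_i,y_i),$$
in which $x_j$ represents $z_j$ and $y_j$ represents $\neg z_j$. The body of $f_v$ calls $cl$ once for each $C_j$, passing $s_j$ and the representatives of the three literals of $C_j$.

For $1\le i\le v$, let $I_0$ and $I_1$ be the calls to $f_i$ that pass the parameters of $f_{i-1}$ followed by $w_0,w_1$ and by $w_1,w_0$, respectively. If $z_i$ is existential, $f_{i-1}$ has the two bodies $I_0$ and $I_1$. If it is universal, $f_{i-1}$ has the single body $I_0;I_1$.

Let $Q_\Phi$ call $f_0(w_0,w_1,\dots)$, passing $w_0$ for $s_j$ if $C_j$ occurs in $\varphi$, and $w_1$ otherwise. If $w_0$ and $w_1$ are bound to the same constant, every execution adds $p(w_0)$. Otherwise, read $w_0$ as false and $w_1$ as true. A call to $cl$ can avoid adding $p(w_0)$ exactly when its clause is absent from $\varphi$ or is satisfied. A choice between bodies can avoid it when one body can, and a sequence can when all its steps can. By induction, $Q_\Phi$ can avoid it exactly when $\Phi$ is true. Hence
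$$p(w_0)\text{ is a must literal of }Q_\Phi\iff\Phi\text{ is false}.$$
Using the summary of $f_0$ in $\Pi_v$ as advice proves part 3.

Now add a goal $top(w_0,w_1,w_2)$ with two bodies: $Q_\Phi$, and $Q_\Phi$ with $w_2$ in place of $w_1$. Neither $p(w_1)$ nor $p(w_2)$ is a must literal of $top$, while $p(w_0)$ is one exactly when $\Phi$ is false. This proves part 1.

Summ assigns no must literals to $cl$, since it intersects four different singletons. It therefore assigns none to any goal above $cl$. This answer is correct for $cl$ and for every $f_i$. Indeed, bind the parameters of $f_i$ to distinct constants. Always choosing the first body of $cl$ adds only atoms $p(s_j)$, and always choosing the second adds none of them. So Summ is complete on the library exactly when $top$ has no must literal, that is, when $\Phi$ is true. This proves part 2. □

## 7 DISCUSSION & FUTURE WORK

We have determined, up to constant factors, the size of complete summaries for condition-free libraries over a fixed set of predicates. Without variables, three bits per atom suffice, by rules 1–4. With variables the size is exponential in the number of parameters, unless callers rarely repeat arguments. Reasoning more carefully about preconditions therefore cannot make the summaries of [7] complete, because they are too small to hold the information required.

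Our upper bounds on size use only that a goal has a nonempty set of unfoldings, so they remain valid when the library being summarised is recursive. They do not cover conditions, constants, function symbols or local variables. Extending Theorems 2 and 4 to local variables would bring them closer to a lifted version of the relaxation in [11]. It would also be useful to measure how many of the views counted here matter in hand-written libraries.

## REFERENCES

[1] V. B. Alekseev. The number of families of subsets that are closed with respect to intersections. *Diskretnaya Matematika*, 1(2):129–136, 1989.

[2] A. Atserias, M. Grohe, and D. Marx. Size bounds and query plans for relational joins. *SIAM Journal on Computing*, 42(4), 2013.

[3] M. Cadoli, F. M. Donini, P. Liberatore, and M. Schaerf. Preprocessing of intractable problems. *Information and Computation*, 176(2), 2002.

[4] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *Proc. STOC*, 1978.

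[5] D. Chapman. Planning for conjunctive goals. *Artificial Intelligence*, 32(3), 1987.

[6] B. J. Clement, E. H. Durfee, and A. C. Barrett. Abstract reasoning for planning and coordination. *JAIR*, 28:453–515, 2007.

[7] L. de Silva, S. Sardina, and L. Padgham. Addendum to: Summary information for reasoning about hierarchical plans. arXiv:1708.03019, 2017.

[8] E. Friedgut and J. Kahn. On the number of copies of one hypergraph in another. *Israel Journal of Mathematics*, 105, 1998.

[9] R. Muth and S. Debray. On the complexity of flow-sensitive dataflow analyses. In *Proc. POPL*, 2000.

[10] E. W. Myers. A precise inter-procedural data flow algorithm. In *Proc. POPL*, 1981.

[11] C. Olz, S. Biundo, and P. Bercher. Revealing hidden preconditions and effects of compound HTN planning tasks – a complexity analysis. In *Proc. AAAI*, 2021.

[12] C. Olz, A. Lodemann, B. Jutz, M. Schmautz, M. Borowiec, S. Biundo, and P. Bercher. An extensive empirical evaluation of inferring preconditions and effects of compound tasks in ground HTN planning problems. *JAIR*, 82:1407–1444, 2025.

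[13] S. Sardina and L. Padgham. A BDI agent programming language with failure handling, declarative goals, and planning. *Autonomous Agents and Multi-Agent Systems*, 23(1):18–70, 2011.

[14] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. STOC*, 1973.

[15] J. Thangarajah, L. Padgham, and M. Winikoff. Detecting and avoiding interference between goals in intelligent agents. In *Proc. IJCAI*, pages 721–726, 2003.

## APPENDIX

The first lemma says that a must literal can be refuted using a single unification. It is a hierarchical analogue of the "white knight" reasoning in Chapman's truth criterion [5].

Given $b=p(x_1,\dots,x_a)$ and $b'=p(y_1,\dots,y_a)$, form the graph on their variables with edges $x_iy_i$. Let $V(b,b')$ be the view whose sets are the components of this graph, with $\pi(i)$ the component containing $x_i$. Component $j$ is connected by $a_j$ edges, so it has at most $a_j+1$ vertices. The view therefore has excess $0$.

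We only need literals over the variables of the program. A literal containing a constant is never a must literal, because an instance that avoids the constant leaves its atom untouched.

**Lemma 1.** *Let $P$ have variables $X$. An atom $b$ over $X$ is a must literal of $P$ if and only if $\mathrm{Out}(P,V(b,b))=\{+\}$ and $-\notin\mathrm{Out}(P,V(b,b'))$ for every atom $b'$ over $X$ with the same predicate. The same holds for $\neg b$ with the signs exchanged.*

**Proof.** For a ground substitution $\theta$, let $V^\theta$ be the view with one set for each constant of $b\theta$, containing the variables mapped to that constant. Its map $\pi$ sends each position to the set for the constant in that position. This view sees exactly the atoms that $\theta$ maps to $b\theta$. Since the initial belief base is arbitrary, $b$ is a must literal exactly when $\mathrm{Out}(P,V^\theta)=\{+\}$ for all $\theta$.

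Each $V(b,b')$ is some $V^\theta$: give every component, and every remaining variable, its own constant. So the conditions are necessary.

Conversely, suppose that an unfolding has an outcome other than $+$ under some $V^\theta$. If the outcome is $0$, it is also $0$ under $V(b,b)$, which sees only $b$. Otherwise the last operation seen is some $-b'$, with $b'\theta=b\theta$. Then $V(b,b')$ sees $b'$, and it sees only atoms that $V^\theta$ sees. The outcome under $V(b,b')$ is therefore also $-$. In either case a condition fails. The argument for $\neg b$ is symmetric. □

The counting in the next lemma is of the kind used for approximate membership testers [4].

**Lemma 2.** *Given a probe family of size $N$ over $A$, there are $2^N$ libraries in each of which $e$ has precondition true, has no must literals, and mentions exactly $A$. For any scheme that uses at most $\beta$ bits on these libraries:*

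1. *if it is complete for the probes, then $\beta\ge N$;*
2. *if it is sound for the probes, then for some library at least $N/2$ of the $l_j$ are must literals of $Q_j$, while at most $\beta+1$ probes are accepted.*

**Proof.** For $F\subseteq\{1,\dots,N\}$, let $\Pi_F$ have a body adding the atoms of $A\setminus\{b\}$ for each $b\in A$, and a body adding the atoms of $A\setminus T_i$ for each $i\in F$. The bodies of the first kind ensure that $e$ mentions exactly $A$ and has no must literals.

They also add an atom of every $T_j$, since $|T_j|\ge2$. The body for $i\in F$ adds no atom of $T_j$ exactly when $T_j\subseteq T_i$, that is, when $j=i$. Hence $l_j$ is a must literal of $Q_j$ under $\Pi_F$ if and only if $j\notin F$.

There are fewer than $2^{\beta+1}$ strings of length at most $\beta$. A complete scheme gives the $2^N$ libraries different strings, which proves part 1.

For part 2, consider a string on which the decoder accepts at least $\beta+2$ probes. By soundness, it can summarise $\Pi_F$ only if $F$ avoids these probes, and so it serves at most $2^{N-\beta-2}$ libraries. All such strings together serve fewer than $2^{N-1}$ libraries. But at least $2^{N-1}$ sets $F$ have $|F|\le N/2$, so one of them receives a string on which at most $\beta+1$ probes are accepted. □

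The last lemma uses the *fractional cover bound* [2, 8]. Let $R_i$ be a finite relation on a set $E_i$ of slots, with a weight $\lambda_i\ge0$. Suppose that the sets containing any given slot have total weight at least $1$. Then at most $\prod_i|R_i|^{\lambda_i}$ assignments to the slots satisfy all the relations.

**Lemma 3.** *Let $M$ be a set of at most $m$ atoms over $n$ variables, where $m\ge n$, and let $1\le c\le r$. The number of views with $c$ sets and excess at most $d$ that are tight for $M$ is $O(n^{r+d}g_c)$.*

**Proof.** There are $O(1)$ choices of $p$, $\pi$ and the sizes $|V_j|$, so we fix them. The total size $s=\sum_j|V_j|$ satisfies
$$s\le\sum_j\min\{|V_j|,a_j+1\}+d\le r+c+d.\tag{1}$$
There are thus $O(n^{r+d+c})$ views. This settles $c=1$. For $c\ge2$, it remains to prove the bound $O(n^{r+d}(m/n)^{c/(c-1)})$.

List each $V_j$ in some order. The view becomes an assignment of variables to $s$ slots, divided into $c$ groups. Call a set with one slot from each group an *edge*. Every seen atom contains a variable from each $V_j$. By tightness, therefore, each slot lies in an edge whose variables occur together in an atom of $M$.

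Choose one such edge for each slot. There are $O(1)$ possibilities for the resulting set $G$ of edges, so we fix it too. Let $H$ be the set of $c$-tuples of variables that occur together in an atom of $M$. Then $|H|\le r^cm$, and every edge of $G$ is assigned a tuple of $H$.

Suppose that we give the edges nonnegative weights of total $w$, with total at most $1$ at each slot. Make up the deficit at each slot using the unary relation of all $n$ variables. The deficits sum to $s-cw$. By the fractional cover bound, the number of assignments is at most
$$|H|^wn^{s-cw}=O\big((m/n)^w\,n^{s-(c-1)w}\big).\tag{2}$$

*Case $s<r+c+d$.* Give one edge weight $1$. Then (2) is $O((m/n)\,n^{r+d})$, which suffices because $m\ge n$.

*Case $s=r+c+d$.* Equality holds throughout (1), so $|V_j|\ge a_j+1\ge2$ for every $j$. Every slot then has another slot in its group, and an edge through that other slot avoids it. So the edges of $G$ have empty intersection.

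Let $E_1,\dots,E_\kappa$ be a minimal subfamily with empty intersection; note that $\kappa\ge2$. We claim that $\kappa\le c$. This is clear if $\kappa=2$. Otherwise, minimality gives for each $i$ a slot that lies in every edge of the subfamily except $E_i$. These slots are distinct, and any two of them lie together in a third edge. They therefore belong to different groups, which proves the claim.

Give each $E_i$ weight $c/(\kappa(c-1))$. A slot lies in at most $\kappa-1$ of these edges, so its total weight is at most
$$\frac{\kappa-1}{\kappa}\cdot\frac{c}{c-1}\le1.$$
Now $w=c/(c-1)$ and $s-(c-1)w=r+d$. Hence (2) is $O(n^{r+d}(m/n)^{c/(c-1)})$. □
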